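\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\title{The exact asymptotic complexity of stochastic nonconvex optimization,
and why averaged Adagrad is $o(\epsilon^{-4})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gratton, Sim and Toint showed that, on a fixed objective function, the
$\calO(\eps^{-\beta})$ bounds of deterministic descent methods improve to
$o(\eps^{-\beta})$. They left open the case of stochastic and
objective-function-free methods. We construct one such method, without
parameters, whose evaluation count satisfies
$\int_0^1\eps^{\beta-1}k(\eps)\,d\eps<\infty$, and hence
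$k(\eps)=o(\eps^{-\beta})$, almost surely on every problem. This holds
simultaneously with $\beta=4$ for bounded variance, $\beta=(3p-2)/(p-1)$ for
noise with an unknown tail index $p$, $\beta=3$ for smooth samples and $\beta=2$
for exact gradients. In Hilbert space, we show that no algorithm improves on
this integral test. We also prove that, when the Hessian is H\"older continuous
and the noise is persistent, the logarithm in the known rate of Adagrad
disappears. Moving averages of its iterates then have complexity $o(\eps^{-4})$,
although the iterates themselves need not.
\end{abstract}

\section{Introduction}

Worst-case bounds for nonconvex optimization are attained by functions that
change with the accuracy $\eps$. Someone who runs a method for longer keeps the
same function. Gratton, Sim and Toint \cite{GST} observed that this matters: the
values produced by a descent method converge, so little decrease remains for
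late iterations, and $\calO(\eps^{-\beta})$ becomes $o(\eps^{-\beta})$.

Their conclusion singles out objective-function-free (OFFO) and stochastic
methods, such as Adagrad \cite{WWB,DBBU}, as an unresolved case. The difficulty
is that noise adds a multiple of $\sum_k\eta_k^2$ to the telescoping sum, where
$\eta_k$ is the stepsize. If this series converges, the usual argument gives an
almost sure bound of order $\eps^{-4-\delta}$ with $\delta>0$ \cite{SGD,LY},
which is weaker than the optimal worst-case order $\eps^{-4}$ \cite{GL,ACDFSW}.
If $\eta_k$ is of order $k^{-1/2}$, the series diverges, the argument loses a
logarithm, and it no longer shows that the function values converge.

We prove three results on this question.
\begin{itemize}
\item One parameter-free OFFO method achieves the refined bound almost surely,
for a continuum of noise and smoothness classes at once
(Theorem~\ref{universal}). This follows from a general conversion of tuned
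stochastic methods (Theorem~\ref{abstract}).
\item For Lipschitz gradients, the resulting integral test is exact, in the sense
that every error sequence it allows can be forced on every randomized algorithm
(Theorem~\ref{lower}).
\item Under a H\"older condition on the Hessian, Adagrad with persistent noise
needs no modification. Its function values converge, its rate has no logarithm,
and its averages satisfy the refined bound (Theorem~\ref{adagrad}).
\end{itemize}

The closest work is by Hinder and Jiang \cite{HJ}. They prove that the
deterministic $o(\eps^{-2})$ bound is tight in Hilbert space, and obtain a tight
$o(k^{-1/2})$ rate in expectation for stochastic \emph{convex} problems. For
nonconvex problems, grid search with validation removes tuning at the price of
logarithmic factors \cite{AK,Zhao}, and \cite{JWYZL} obtains the exponents of the
noiseless, bounded-variance and smooth-sample classes with one method. For noise
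with a finite $p$-th moment, the worst-case exponent is $(3p-2)/(p-1)$
\cite{Zhang}, while normalized methods that ignore $p$ have been shown to give
$2p/(p-1)$ \cite{LZ,HFH}. To our knowledge, none of the earlier bounds for these
stochastic nonconvex classes is of smaller order than the worst-case one.

Section~\ref{arg-s} contains the abstract argument, Section~\ref{algos-s} the
upper bounds, and Section~\ref{ex-s} the lower bounds.

\medskip\noindent
{\bf Notation.} The objective $f$ is defined on a separable Hilbert space
$\calH$, for instance $\R^n$. A \emph{call} draws a new independent sample $\xi$
and returns $g(x,\xi)$, where $\E\,g(x,\xi)=\nabla f(x)$, at one or two points
$x$ chosen beforehand. (Our method needs the second point only to exploit AS.3
below.) All maps are assumed measurable. After $k$ calls a method holds an
answer $y_k$, whose optimality measure is $\omega_k=\omega(y_k)\ge0$. Outside
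Section~\ref{arg-s}, $\omega=\|\nabla f\|$. We define
\[
k(\eps)=\min\{k\ge0\mid \omega_i\le\eps\ \mbox{ for all } i\ge k\},
\]
which is at least the first hitting time used in \cite{GST}. Our goal is the
property
\begin{equation}\label{test}
\sum_{k\ge0}\ \sup_{i\ge k}\omega_i^\beta
=\beta\int_0^\infty\eps^{\beta-1}k(\eps)\,d\eps<\infty .
\end{equation}
It implies $k(\eps)=o(\eps^{-\beta})$, because
$\eps^\beta k(\eps)\le\beta\int_0^\eps t^{\beta-1}k(t)\,dt$. The letter $C$
denotes positive constants which may change from line to line, and $a\asymp b$
means that $a/b$ is bounded above and away from zero.

\section{An abstract result about random trials}\label{arg-s}

A telescoping analysis of a well-tuned stochastic method typically shows that a
run has a fair chance of either finding a nearly critical point or decreasing
$f$. We take this property as our hypothesis, and do not assume that the right
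tuning is known.

A \emph{trial with budget $B$} is a randomized procedure which, started at $x$,
makes at most $3B$ calls and returns four objects: a new point $x^+$, an estimate
$\delta$ of $f(x)-f(x^+)$, a candidate answer $y$ and an estimate $\hat\omega$ of
$\omega(y)$. Different runs use independent randomness. For each integer $B\ge1$
we are given a nonempty finite menu $\calM_B$ of trials, with
$|\calM_B|=\calO((\log B)^q)$ for a known integer $q\ge0$.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 2.1.} Starting from any $x$, perform the following epoch for
$j=1,2,\ldots$, carrying $x$ over from each epoch to the next.
\begin{description}
\item[Step 0.] Set $B_j=\lceil 2^j/j^{q+3}\rceil$ and $\theta=1$. Declare all
trials of $\calM_{B_j}$ active.
\item[Step 1 (a round).] Run the first active trial $j$ times in succession,
replacing $x$ by $x^+$ after each run with $\delta>0$. The round is
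\emph{successful} if the sum of $\max[\delta,0]$ over its runs is at least
$j\theta$.
\item[Step 2.] If the round is unsuccessful, deactivate the trial. If no trial is
then active, halve $\theta$ and reactivate them all.
\item[Step 3.] If the epoch has had fewer than $j^{q+2}$ rounds and
$\theta\ge j^{-q-5}$, go to Step~1. Otherwise end the epoch. The new answer $Y_j$
is the candidate of this epoch with least $\hat\omega$.
\end{description}}}

\begin{theorem}\label{abstract}
Let $f$ be bounded below. Suppose that there are constants
$\beta,c,\kappa>0$ and $\pi\in(0,1]$ such that the following conditions hold for
all sufficiently large $B$.
\begin{itemize}
\item[(i)] From every $x$, every trial of $\calM_B$ satisfies, with probability
at least $1-B^{-c}$,
\begin{equation}\label{accurate}
|\delta-f(x)+f(x^+)|\le B^{-c}
\quad\mbox{and}\quad
|\hat\omega-\omega(y)|\le B^{-c-1/\beta}.
\end{equation}
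\item[(ii)] For each $d\in[B^{-c},1]$, there is a trial in $\calM_B$ which, from
every $x$, satisfies with probability at least $\pi$
\begin{equation}\label{useful}
\omega(y)\le\kappa\,(d/B)^{1/\beta}
\quad\mbox{or}\quad
f(x)-f(x^+)\ge d.
\end{equation}
\end{itemize}
Then, almost surely, Algorithm~2.1 satisfies
\begin{equation}\label{dyadic}
\sum_{j\ge1}2^j\,\omega(Y_j)^\beta<\infty,
\end{equation}
and \eqref{test} holds. In particular, $k(\eps)=o(\eps^{-\beta})$.
\end{theorem}

\begin{proof}
Let $j$ be large. For each power of two $\theta\in[j^{-q-5},\pi/4]$, the number
$d=4\theta/\pi$ lies in $[2B_j^{-c},1]$. Let $P_{j,\theta}$ be a trial given by
(ii) for this $d$ and $B=B_j$.

The probability that some run of epoch $j$ violates \eqref{accurate} is at most
$j^{q+3}B_j^{-c}$. Consider next a round which uses $P_{j,\theta}$ while the
threshold is $\theta$. By Azuma's inequality, the probability, given the past,
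that fewer than $\pi j/2$ of its runs satisfy \eqref{useful} is at most
$e^{-\pi^2j/8}$. There are at most $j^{q+2}$ rounds. By the Borel--Cantelli
lemma, almost surely neither kind of failure occurs for large $j$, and we now
consider such $j$ only.

Let $X_j$ be the point at which epoch $j$ starts, and let $\Delta_j$ be the sum
of $\max[\delta,0]$ over its runs. Then \eqref{accurate} gives
$f(X_j)-f(X_{j+1})\ge\Delta_j-j^{q+3}B_j^{-c}$. Summing over $j$ yields
\begin{equation}\label{summable}
\sum_j\Delta_j<\infty.
\end{equation}
Epoch $j$ uses $\calO(\log j)$ thresholds, and so has $\calO(j^q\log j)$
unsuccessful rounds. Let $\theta_j$ be its final threshold. Either
$\theta_j<j^{-q-5}$, or at least $j^{q+2}/2$ rounds are successful, each
contributing at least $j\theta_j$ to $\Delta_j$. In both cases,
\begin{equation}\label{thetaj}
\theta_j\le(2\Delta_j+j^{-2})\,j^{-q-3}.
\end{equation}

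For large $j$, the preceding threshold $\theta=2\theta_j$ therefore exists and
belongs to $[j^{-q-5},\pi/4]$. Since it was halved, $P_{j,\theta}$ had an
unsuccessful round with this threshold. At least $\pi j/2$ runs of that round
satisfy \eqref{useful}. If all of them satisfied its second alternative, each
would have $\delta\ge d/2=2\theta/\pi$, and the round would be successful. Hence
one of them satisfies the first alternative. The choice of $Y_j$ and
\eqref{accurate} now give
\[
\omega(Y_j)\le\kappa\Big(\frac{8\theta_j}{\pi B_j}\Big)^{1/\beta}
+2B_j^{-c-1/\beta}.
\]
Using \eqref{thetaj}, we obtain
$2^j\omega(Y_j)^\beta\le C(\Delta_j+j^{-2}+j^{q+3}B_j^{-c\beta})$, and
\eqref{dyadic} follows from \eqref{summable}.

Finally, epoch $j$ is complete after $C2^j$ calls. Apart from finitely many
terms, the series in \eqref{test} is thus at most
$C\sum_j2^j\sum_{l\ge j}\omega(Y_l)^\beta\le2C\sum_l2^l\omega(Y_l)^\beta$.
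\end{proof}

A plain grid search would divide the budget by $|\calM_B|$. This loss would
destroy the result, since the gain of $o(\cdot)$ over $\calO(\cdot)$ may be
arbitrarily small. In Algorithm~2.1, a badly tuned trial keeps running only as
long as it delivers the requested decrease, so the size of the menu affects only
the number of unsuccessful rounds. That count plays the role of condition (2.4)
in \cite{GST}.

\section{Refined bounds for stochastic gradient methods}\label{algos-s}

\subsection{One method for all noise levels and tail indices}

In this subsection we always assume the following.
\begin{description}
\item[AS.1] $f$ is bounded below and
$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|^\nu$ for all $x,z$, where $\nu\in(0,1]$.
\item[AS.2] $\E\|g(x,\xi)-\nabla f(x)\|^p\le\sigma^p$ for all $x$, where
$p\in(1,2]$. We set $r=p/(p-1)$.
\end{description}
A problem may also satisfy one of the following.
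\begin{description}
\item[AS.3] $\E\|g(x,\xi)-g(z,\xi)\|^p\le L^p\|x-z\|^p$ for all $x,z$.
\item[AS.4] $\nabla^2f$ exists and is Lipschitz continuous with constant $L_2$.
\end{description}

\begin{table}[htbp]
\centering
\begin{tabular}{|c|l|c|c|}
\hline
Case & Additional assumption & $\beta$ & Bound for $\nu=1$, $p=2$\\
\hline
(a) & $\sigma=0$ & $1+1/\nu$ & $o(\eps^{-2})$\\
(b) & none & $1+1/\nu+r$ & $o(\eps^{-4})$\\
(c) & $\nu=1$ and AS.3 & $1+r$ & $o(\eps^{-3})$\\
(d) & $\nu=1$ and AS.4 & $3/2+r$ & $o(\eps^{-7/2})$\\
\hline
\end{tabular}
\caption{\label{tab}Almost sure bounds achieved by the method of
Theorem~\ref{universal}}
\end{table}

\begin{theorem}\label{universal}
There is a method whose only input is a starting point, and which never
evaluates $f$, with the following property. On every problem satisfying AS.1 and
AS.2, and for every case of Table~\ref{tab} that applies to the problem,
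\eqref{test} holds almost surely. In particular, $k(\eps)=o(\eps^{-\beta})$
almost surely.
\end{theorem}

\begin{proof}
We use the von Bahr--Esseen inequality \cite{BE} for martingale differences,
\begin{equation}\label{vbe}
\E\Big\|\sum_iZ_i\Big\|^p\le2\sum_i\E\|Z_i\|^p .
\end{equation}
In $\calH$ it follows by induction from
$\|u+v\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,v\rangle+2\|v\|^p$. In particular, the
mean of $b$ sampled gradients at one point has expected error at most
$2\sigma b^{-1/r}$.

\medskip\noindent
\emph{The trials.} Fix for now a number $a\in(0,1)$. A trial sets $z_0=x$ and
performs $m$ steps
\[
z_{t+1}=z_t-s\,v_t/\|v_t\|\qquad(z_{t+1}=z_t\mbox{ if }v_t=0),
\]
where $v_t$ is one of three known estimates of $\nabla f(z_t)$.
\begin{itemize}
\item[(E1)] $v_t$ is the mean of $b$ samples at $z_t$.
\item[(E2)] As in \cite{SPIDER}, $v_t$ is given by (E1) if $\ell$ divides $t$.
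Otherwise $v_t-v_{t-1}$ is the mean of $b'$ samples of
$g(z_t,\xi)-g(z_{t-1},\xi)$.
\item[(E3)] As in \cite{CM}, $v_t=(1-1/b)v_{t-1}+g(w_t,\xi)/b$, where
$w_t=z_t+(b-1)(z_t-z_{t-1})$. We take $v_0$ from (E1).
\end{itemize}
The candidate $y$ is drawn uniformly from $z_0,\ldots,z_{m-1}$, and $\hat\omega$
is the norm of the mean of $B$ new samples at $y$. We set $x^+=z_m$ if
$\|z_m-x\|\le B^a$, and $x^+=x$ otherwise. The decrease is estimated from
gradients by stratified sampling \cite{Haber}:
\[
\delta=-\frac1B\sum_{i=1}^B
\big\langle g\big(x+t_i(x^+-x),\xi_i\big),\,x^+-x\big\rangle,
\]
where the $t_i$ are independent and uniform in $[(i-1)/B,i/B]$. The menu
$\calM_B$ contains all trials whose parameters $m,1/s,b,b',\ell$ are powers of
two in $[1,B]$ and whose $m$ steps use at most $B$ calls. Thus $q=5$.

Suppose that
\begin{equation}\label{a-range}
\frac1\beta<a<\min\Big[\frac1r,\frac{\nu+1/2}{\nu+1}\Big],
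\end{equation}
where $1/r$ is omitted in case (a). This interval is nonempty in all four cases.
We verify the hypotheses of Theorem~\ref{abstract} for sufficiently small $c$.

\medskip\noindent
\emph{Condition (i).} If $g$ is replaced by $\nabla f$, then $\delta$ is an
unbiased estimate of $f(x)-f(x^+)$. It is a sum of $B$ independent terms, each
within $L\|x^+-x\|^{1+\nu}B^{-1-\nu}$ of its mean. Bounding the noise by
\eqref{vbe}, we obtain
\[
\E|\delta-f(x)+f(x^+)|\le LB^{a(1+\nu)-\nu-1/2}+2\sigma B^{a-1/r},
\qquad
\E|\hat\omega-\omega(y)|\le2\sigma B^{-1/r}.
\]
Condition (i) follows from \eqref{a-range} and Markov's inequality.

\medskip\noindent
\emph{Condition (ii).} Let $c<1/(\beta-1)$, $d\in[B^{-c},1]$ and
$\eps=\kappa(d/B)^{1/\beta}$, where $\kappa\ge1$ is fixed below. As $B\to\infty$,
we have, uniformly in $d$,
\begin{equation}\label{regime}
\eps\to0,\qquad d/\eps\to\infty,\qquad \eps^{1-\beta}=o(B).
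\end{equation}
Write $e_t=\|v_t-\nabla f(z_t)\|$. We choose the parameters so that
\begin{equation}\label{tuning}
\E e_t\le\frac{\eps}{32}\ \mbox{ for all }t,\qquad
Ls^\nu\le\frac\eps8,\qquad
\frac{4d}{s\eps}\le m<\frac{8d}{s\eps}.
\end{equation}
In each case below, the constant in $b$ is taken large enough and then the
constant in $s$ small enough. Neither depends on $x$, $d$, $B$ or $\kappa$.

In cases (a) and (b), use (E1) with $s\asymp\eps^{1/\nu}$, and with $b=1$ and
$b\asymp\eps^{-r}$ respectively. The steps use $mb$ calls.

In case (c), use (E2). By \eqref{vbe},
$\E e_t^p\le2\sigma^pb^{1-p}+2\ell\,(b')^{1-p}(2Ls)^p$. Since $(r-1)(p-1)=1$, we
may take $b\asymp\eps^{-r}$, $b'\asymp\eps^{1-r}$, $\ell\asymp\eps^{-1}$ and
$s\asymp\eps$. The steps use at most $\lceil m/\ell\rceil b+mb'$ calls.

In case (d), use (E3). Since $z_t=(1-1/b)z_{t-1}+w_t/b$, Taylor's theorem at
$z_t$ gives
\[
\|(1-1/b)\nabla f(z_{t-1})+\nabla f(w_t)/b-\nabla f(z_t)\|\le L_2bs^2.
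\]
Unrolling the recursion and applying \eqref{vbe} yields
$\E e_t\le4\sigma b^{-1/r}+L_2b^2s^2$. Take $b\asymp\eps^{-r}$ and
$s\asymp\eps^{r+1/2}$. The steps use at most $b+m$ calls.

By \eqref{regime}, the number of calls is in each case at most
$Cd\eps^{-\beta}=C\kappa^{-\beta}B$ for large $B$. We fix $\kappa$ so that this
is at most $B$. Then $m\le B$, and the other parameters are
$\calO(\eps^{1-\beta})=o(B)$, so the trial belongs to $\calM_B$. Moreover
$ms\le8d/\eps\le8B^{1/\beta}\le B^a$, so that $x^+=z_m$.

AS.1 and the inequality
$\langle\nabla f(z_t),v_t\rangle/\|v_t\|\ge\|\nabla f(z_t)\|-2e_t$ give
\[
f(z_t)-f(z_{t+1})\ge s\|\nabla f(z_t)\|-2se_t-Ls^{1+\nu},
\]
which also holds when $v_t=0$. With probability at least $1/2$, the average of
the $e_t$ is at most $\eps/16$, and then
\[
f(x)-f(x^+)\ge s\sum_{t<m}\|\nabla f(z_t)\|-\frac{ms\eps}{4}.
\]
If at least half of these gradient norms exceed $\eps$, the right-hand side is at
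least $ms\eps/4\ge d$. Otherwise $\omega(y)\le\eps$ with conditional probability
at least $1/2$. Hence (ii) holds with $\pi=1/4$.

\medskip\noindent
\emph{Removing $a$.} We share time between countably many values, as in universal
search \cite{Levin}. Enumerate the rationals of $(0,1)$ as $a_1,a_2,\ldots$, and
associate a separate copy of Algorithm~2.1 with each. At stage $j\ge2$, perform
epoch $j-i$ of copy $i$ for $i=1,\ldots,j-1$. Estimate the gradient at each of
the $j-1$ resulting answers with $B=\lceil2^j/j\rceil$ new samples, and let $Z_j$
be the answer whose estimate has least norm. This is the answer of the method.
Stage $j$ is complete after $C2^j$ calls.

Some $a_i$ satisfies \eqref{a-range}, and the answers $Y^{(i)}_j$ of that copy
satisfy \eqref{dyadic}. As in the verification of (i), the Borel--Cantelli lemma
shows that almost surely, for large $j$,
\[
\omega(Z_j)\le\omega\big(Y^{(i)}_{j-i}\big)+2(2^j/j)^{-c-1/\beta}.
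\]
Hence $\sum_j2^j\omega(Z_j)^\beta<\infty$, and \eqref{test} follows as in the
proof of Theorem~\ref{abstract}.
\end{proof}

\subsection{Adagrad}

The method above enforces descent by estimating it. We now show that Adagrad,
which makes no such check, also has a refined bound if $f$ is slightly smoother.
Let $\calH=\R^n$, $g_k=g(x_k,\xi_k)$, $m_{-1}=0$ and
\begin{equation}\label{ada}
m_k=\mu m_{k-1}+(1-\mu)g_k,\quad
x_{k+1}=x_k-D_km_k,\quad
D_k=\alpha\Big(\varsigma I+\sum_{i\le k}Q(g_i)\Big)^{-1/2},
\end{equation}
where $\alpha,\varsigma>0$ and $\mu\in[0,1)$ are arbitrary. The matrix $Q(g)$ is
one of $\|g\|^2I$, the diagonal part of $gg^T$, $gg^T$ itself, or $I$. These give
the norm, diagonal and full-matrix versions of Adagrad, and stochastic gradient
descent with steps of order $k^{-1/2}$. We assume the following.
\begin{description}
\item[AS.5] $f$ is bounded below, $\nabla f$ is Lipschitz continuous, and
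$\nabla^2f$ is H\"older continuous on $\R^n$ with some exponent
$\vartheta\in(0,1]$.
\item[AS.6] There are $\kappa_g,\kappa_q>0$ such that $\|g(x,\xi)\|\le\kappa_g$
and $\E\,Q(g(x,\xi))\succeq\kappa_qI$ for all $x$.
\end{description}
The last condition says that the noise persists. It holds whenever the covariance
of $g$ is uniformly positive definite, and is void when $Q=I$.

For bounded samples and Lipschitz gradients, the known bound on the mean squared
gradient of diagonal Adagrad is $\calO(k^{-1/2}\log k)$ in expectation
\cite[Th.~1 and 3]{DBBU}. Examples depending on the number of iterations also
exhibit a logarithmic loss \cite{JMM}. To state our result, define for
$2^j\le k<2^{j+1}$ and $j\ge1$ the moving average
\[
\bar x_k=\frac1{w_j}\sum_{i=k}^{k+w_j-1}x_i,\qquad w_j=\lceil j^32^{j/2}\rceil,
\]
and let $M_j$ be a median of $\|\nabla f(\bar x_k)\|$ over these $k$.

\begin{theorem}\label{adagrad}
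Under AS.5 and AS.6, the iteration \eqref{ada} almost surely has the following
properties. The sequence $f(x_k)$ converges to a finite limit,
\begin{equation}\label{nolog}
\frac1k\sum_{i<k}\|\nabla f(x_i)\|^2=\calO(k^{-1/2})
\qquad\mbox{and}\qquad
\sum_{j\ge1}2^{j/2}M_j^2<\infty.
\end{equation}
In particular, an iterate with $\|\nabla f(x_k)\|\le\eps$ appears within
$\calO(\eps^{-4})$ iterations, and an average with
$\|\nabla f(\bar x_k)\|\le\eps$ within $o(\eps^{-4})$ iterations.
\end{theorem}

Averaging reduces noise wherever the gradient is nearly affine. This idea goes
back to \cite{PJ}, and is used in \cite{FLZ} with Lipschitz Hessians and
stepsizes tuned to $\eps$. Here we telescope $f$ along an averaged path whose
window opens and closes slowly, so that the path rejoins the iterates at the ends
of each block.

\begin{proof}
The positive constants $c$ and $C$ may depend on the sample path, but not on $j$
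or $k$.

\medskip\noindent
\emph{Reduction to a fixed metric.} By AS.6 and the strong law for bounded
martingale differences, all eigenvalues of
$V_k=\varsigma I+\sum_{i\le k}Q(g_i)$ are almost surely of order $k$. Since
$V^{-1/2}$ is a constant multiple of $\int_0^\infty(V+t^2I)^{-1}dt$, it follows
that
\[
ck^{-1/2}I\preceq D_k\preceq Ck^{-1/2}I,\qquad
\|D_k-D_{k-1}\|\le Ck^{-3/2}.
\]
The points $z_k=x_k-\frac{\mu}{1-\mu}D_{k-1}m_{k-1}$ are known before $g_k$ is
drawn, and satisfy
\[
z_{k+1}-z_k=-D_kg_k-\frac{\mu}{1-\mu}(D_k-D_{k-1})m_{k-1}.
\]
Let $j$ be large, $K=2^j$ and $\eta=K^{-1/2}$. Split $[K,2K]$ deterministically
into blocks $J=[a,b]$ with integer endpoints and lengths between $j^6/\eta$ and
$2j^6/\eta$. There are at most $1/(j^6\eta)$ blocks. On $J$, put $D=D_{a-1}$,
$\|v\|_D^2=\langle v,Dv\rangle$, $G_k=\nabla f(z_k)$ and
$e_k=g_k-\nabla f(x_k)$. Since $\|x_k-z_k\|\le C\eta$ and
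$\|D_k-D\|\le Cj^6\eta^2$, we have
\begin{equation}\label{frozen}
z_{k+1}-z_k=-D(G_k+e_k+\rho_k),\qquad\|\rho_k\|\le Cj^6\eta
\qquad(a\le k<b).
\end{equation}

\medskip\noindent
\emph{The standard estimate.} Almost surely, for large $j$, all blocks and all
$a\le k\le k'\le b$,
\begin{equation}\label{noise}
\Big\|\sum_{i=k}^{k'-1}e_i\Big\|\le C\sqrt{j(k'-k)},\qquad
-\sum_{i=k}^{k'-1}\langle G_i,De_i\rangle
\le\frac14\sum_{i=k}^{k'-1}\|G_i\|_D^2+Cj\eta.
\end{equation}
Indeed, by Azuma's inequality in each coordinate, the first bound fails for a
given pair $(k,k')$ with probability at most $e^{-3j}$. For the second, let
$\lambda=1/(8\kappa_g^2\|D\|)$. By Hoeffding's lemma, the exponential of
$\lambda\sum_i(-\langle G_i,De_i\rangle-\frac14\|G_i\|_D^2)$ has expectation at
most one. This sum therefore exceeds $3j/\lambda$ with probability at most
$e^{-3j}$, and $3j/\lambda\le Cj\eta$. There are $\calO(4^j)$ pairs, so
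\eqref{noise} follows from the Borel--Cantelli lemma.

The steps of $z_k$ have length at most $C\eta$. The Lipschitz continuity of
$\nabla f$, \eqref{frozen}, \eqref{noise} and
$|\langle G_i,D\rho_i\rangle|\le\frac14\|G_i\|_D^2+\|\rho_i\|_D^2$ then give
\begin{equation}\label{plain}
f(z_{k'})-f(z_k)\le-c\eta\sum_{i=k}^{k'-1}\|G_i\|^2+Cj^6\eta .
\end{equation}
Let $F_j=f(z_K)$ and $E_J=\eta\sum_{i=a}^{b-1}\|G_i\|^2$, and let $S_j$ be the
sum of the $E_J$ over all blocks. Summing \eqref{plain}, we obtain
\begin{equation}\label{epoch}
F_{j+1}-F_j\le-cS_j+C .
\end{equation}
Thus $F_j\le Cj$ and, because $f$ is bounded below, $S_j\le Cj$. The constant in
\eqref{epoch} is the source of the usual logarithm. We now replace it by a
summable term.

Call $J$ \emph{quiet} if $E_J\le j^9\eta$. At most $Cj^{-8}/\eta$ blocks are not
quiet. They contain at most $CKj^{-2}$ indices and, by \eqref{plain}, the
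increases of $f$ across them total at most $Cj^{-2}$.

\medskip\noindent
\emph{A quiet block.} Extend $z_k$ to a piecewise linear function $z(t)$ on $J$,
and extend $G_k$, $e_k$ and $\rho_k$ to step functions. By \eqref{frozen},
\eqref{noise} and the Cauchy--Schwarz inequality, the diameter of $z(J)$ is at
most $Cj^8\sqrt\eta$. Define
\[
\tau(t)=\min\Big[w_j,\frac{t-a}{j^2},\frac{b-t}{j^2}\Big],
\qquad
y(t)=\int_0^1z\big(t+u\tau(t)\big)\,du .
\]
Then $y(a)=z_a$ and $y(b)=z_b$. For each $u$, the map $t\mapsto t+u\tau(t)$ is a
bijection of $J$ with slope at least $1/2$. The path $y$ is Lipschitz continuous,
and for almost all $t$,
\[
y'=\int_0^1(1+u\tau')\,z'(t+u\tau)\,du=-D\big(\nabla f(y)+R_1+R_2+R_3\big),
\]
where
\begin{align*}
R_1&=\int_0^1\big[G(t+u\tau)+(1+u\tau')\rho(t+u\tau)\big]du-\nabla f(y),\\
R_2&=\tau'\int_0^1u\,G(t+u\tau)\,du,\qquad
R_3=\int_0^1(1+u\tau')\,e(t+u\tau)\,du .
\end{align*}

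In $R_1$, replace $G(\cdot)$ by $\nabla f(z(\cdot))$, at a cost of $C\eta$, and
expand $\nabla f$ at $y$. The linear term integrates to zero by the definition of
$y$. Hence AS.5 gives $\|R_1\|\le C(j^8\sqrt\eta)^{1+\vartheta}+Cj^6\eta$. Since
$\eta$ is exponentially small in $j$, we have $\int_J\|R_1\|^2dt\le1$ for large
$j$.

For $R_2$, the bound $|\tau'|\le j^{-2}$, Jensen's inequality and a change of
variable give $\eta\int_J\|R_2\|^2dt\le2j^{-4}E_J$.

For $R_3$, suppose first that $\tau\ge1$. By \eqref{noise},
$\|\int_0^ue(t+u'\tau)\,du'\|\le C\sqrt{j/\tau}$ for all $u\in[0,1]$. Integration
by parts yields $\|R_3\|^2\le Cj/(1+\tau)$. This also holds for $\tau<1$, because
$e$ is bounded. Therefore
\[
\int_J\|R_3\|^2dt\le Cj\Big[\frac{b-a}{w_j}+2j^2\log(1+w_j)\Big]\le Cj^4 .
\]

Now $\frac{d}{dt}f(y)\le-\frac12\|\nabla f(y)\|_D^2+\frac12\|R_1+R_2+R_3\|_D^2$,
and integration gives
\begin{equation}\label{quiet}
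f(z_b)-f(z_a)\le-c\eta\int_J\|\nabla f(y)\|^2dt+C\big(j^4\eta+j^{-4}E_J\big).
\end{equation}

\medskip\noindent
\emph{Telescoping.} Let $\Gamma_j$ be the sum of
$\eta\int_J\|\nabla f(y)\|^2dt$ over the quiet blocks. The error terms in
\eqref{quiet} total at most $Cj^{-2}$, so that
\[
F_{j+1}-F_j\le-c\,\Gamma_j+Cj^{-2}.
\]
Hence $F_j$ converges and $\sum_j\Gamma_j<\infty$. Summing only over the blocks
before or after a given $k\in[K,2K]$, and using \eqref{plain} inside the block of
$k$, we also obtain
\[
F_{j+1}-Cj^{-2}\le f(z_k)\le F_j+Cj^{-2}.
\]
Since $|f(x_k)-f(z_k)|\le C\eta$, the sequence $f(x_k)$ converges. Moreover
\eqref{epoch} now shows that $S_j$ is bounded, which gives the first part of
\eqref{nolog}.

All but $CK/j$ of the indices $k\in[K,2K)$ are such that $[k,k+1]$ lies in a
quiet block and $\tau=w_j$ on this interval. For these,
$\|y(t)-\bar x_k\|\le C\eta$ on $[k,k+1]$. For large $j$, at least $K/4$ of them
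satisfy $\|\nabla f(\bar x_k)\|\ge M_j$. Thus
$\frac14\eta KM_j^2\le2\Gamma_j+C\eta$, which gives the second part of
\eqref{nolog}. The last assertion of the theorem follows because
$M_j=o(2^{-j/4})$ and $w_j=o(2^j)$.
\end{proof}

\section{Can these bounds be refined further?}\label{ex-s}

We first check that averaging cannot be omitted from the $o(\eps^{-4})$ bound of
Theorem~\ref{adagrad}, using a quadratic example in the spirit of \cite{DS}. Let
$f$ be a smooth function with compact support in $\R^2$, equal to
$\frac12\|x\|^2$ on the unit disc. For $0<\|x\|\le1$, let
\[
g(x,\xi)=x+\xi\sqrt{1-\|x\|^2}\;x^\perp/\|x\|,
\]
where $\xi$ is a fair sign and $x^\perp$ is $x$ rotated by a right angle.
Elsewhere, let $g=\nabla f+\xi(1,0)^T$. Apply the norm version of \eqref{ada}
with $\mu=0$, $\alpha\le1/2$ and $\|x_0\|=1$. Then AS.5 and AS.6 hold. In the
punctured disc $\|g\|=1$, so the stepsize is
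$\eta_k=\alpha(\varsigma+k+1)^{-1/2}$ and
$\|x_{k+1}\|^2=(1-2\eta_k)\|x_k\|^2+\eta_k^2$. By induction,
$\eta_k/2\le\|x_k\|^2\le1$ for all $k$. The iterates thus need a number of steps
of order $\eps^{-4}$ on this one function.

We now turn to Theorem~\ref{universal}, and compare it with all methods.

\begin{theorem}\label{lower}
Consider case (a), (b) or (c) of Table~\ref{tab} with $\nu=1$ and any
$p\in(1,2]$, and let $\calH$ be infinite-dimensional. Let $\{\gamma_k\}$ be
positive and nonincreasing, with $\sum_k\gamma_k^\beta<\infty$, and let
$\chi\in(0,1)$. For every randomized method, there is a problem in this class on
which, with probability at least $1-\chi$,
\[
\omega_k\ge\gamma_k\quad\mbox{for all sufficiently large }k.
\]
\end{theorem}

The proof adapts the chains of \cite{CDHS} and the random masking of
\cite{ACDFSW}. Hinder and Jiang \cite{HJ} place finite hard instances side by
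side. We use instead one infinite chain with shrinking links, so that only one
link carries noise at any given point.

\begin{proof}
In case (a), set $r=0$. Let $N_m$ be the number of $k\ge0$ with
$\gamma_k>2^{-m}$, so that $\sum_mN_m2^{-\beta m}<\infty$. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the sequence in which $2^{-m}$ appears
\[
A_m=m^2+\lceil2N_{m+4}2^{-rm}\rceil
\]
times, for each $m\ge1$. Put $\pi_i=\lambda_i^r$. Put $\rho_i=\lambda_i$ in cases
(a) and (b), and $\rho_i=1$ in case (c). Then
$\sum_i\lambda_i\rho_i=\sum_mA_m2^{-(\beta-r)m}<\infty$.

\medskip\noindent
\emph{The function.} Identify $\calH$ with the orthogonal sum of spaces
$\R^{n_i}$, whose dimensions are fixed below. Write
$x=(\rho_1v_1,\rho_2v_2,\ldots)$, and let $u_i$ be a coordinate vector of
$\R^{n_i}$. Let $h(v)=\sqrt{1+\|v\|^2}-1$. Let $\psi$ be smooth and
nonincreasing, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Define
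\[
f=\sum_{i\ge1}\big[\lambda_i\rho_ih(v_i)+T_i\big],\qquad
T_i=\lambda_i\rho_i\,\psi(\|v_{i-1}-u_{i-1}\|)\,\big[h(v_i-u_i)-h(v_i)-1\big],
\]
where the factor $\psi$ is omitted for $i=1$. The bracket in $T_i$ lies in
$[-2,0]$ and $0\le h(v)\le\frac12\|v\|^2$, so $f$ is finite and bounded below.
Both parts of the $i$-th term have gradient bounded by $C\lambda_i$ and Hessian
bounded by $C\lambda_i/\rho_i\le C$, and involve only blocks $i-1$ and $i$. Since
$\sum_i\lambda_i^2<\infty$, separating even and odd $i$ shows that $f$ has a
Lipschitz continuous gradient.

Suppose that $i$ is the first index with $\|v_i-u_i\|>1/4$. The $i$-th block of
$\nabla f(x)$ is the sum of $\lambda_i\nabla h(v_i-u_i)$ and a contribution from
$T_{i+1}$. That contribution is a nonnegative multiple of $v_i-u_i$, because
$\psi'$ and the bracket are both nonpositive. Hence
\begin{equation}\label{large}
\|\nabla f(x)\|\ge\lambda_i\|\nabla h(v_i-u_i)\|\ge\lambda_i/5 .
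\end{equation}

\medskip\noindent
\emph{The samples.} Let $\tilde\psi$ be Lipschitz continuous and nonincreasing,
equal to one on $[0,1/2]$ and to zero on $[2/3,\infty)$. For $\xi$ uniform in
$[0,1]$, define
\[
g(x,\xi)=\nabla f(x)+\sum_{i\ge1}\Big(\frac{{\bf1}[\xi\le\pi_i]}{\pi_i}-1\Big)W_i(x),
\qquad
W_i=\Big[1-\sup_{l\ge i}\tilde\psi(\|v_l-u_l\|)\Big]\nabla T_i .
\]
If $i>1$ and $W_i(x)\ne0$, then $\|v_{i-1}-u_{i-1}\|\le1/2$, so that $W_l(x)=0$
for all $l<i$. At most one term of the sum is therefore nonzero at each $x$, and
$g$ is unbiased. In case (a), $g=\nabla f$. Otherwise the $p$-th absolute moment
of the $i$-th random coefficient is at most $2\pi_i^{1-p}=2\lambda_i^{-p}$. As
$\|W_i\|\le C\lambda_i$, AS.2 holds. In case (c), $W_i$ has Lipschitz constant
$C\lambda_i$, and at most two terms contribute to $g(x,\xi)-g(z,\xi)$. Thus AS.3
holds as well.

\medskip\noindent
\emph{What a method can learn.} Choose the $u_i$ independently and uniformly. Say
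that $x$ \emph{touches} $l$ if $\|v_l-u_l\|<2/3$. Since $4/3<\sqrt2$, a point
independent of $u_l$ touches $l$ with probability at most $1/n_l$.

Let $g^{[i]}$ be obtained from $g$ by deleting $T_l$ and $W_l$ for $l>i$, and by
restricting all suprema to indices smaller than $i$ (an empty supremum is zero).
Then $g^{[i]}=g$ at every point which touches no $l\ge i$. Moreover, $g^{[i]}$
depends only on $u_1,\ldots,u_i$. When $\xi>\pi_i$, the terms $\nabla T_i$ and
$-W_i$ cancel in $g^{[i]}$, which then does not depend on $u_i$ either.

Let $\xi_k$ be the sample of call $k\ge1$, and define
\[
c_0=0,\qquad c_k=c_{k-1}+{\bf1}[\xi_k\le\pi_{c_{k-1}+1}],\qquad
\tau_l=\min\{k\mid c_k=l\}.
\]
Thus $\tau_l$ is a sum of independent geometric variables with means
$1/\pi_1,\ldots,1/\pi_l$. Consider an auxiliary run of the method in which call
$k$ is answered by $g^{[c_{k-1}+1]}$. Condition on all the $\xi_k$ and on the
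method's own randomness. After $k$ calls, its answer and its next two query
points depend only on $u_1,\ldots,u_{c_k}$. The probability that, for some $l$
and some $k<\tau_l$, one of these three points touches $l$ is therefore at most
$\sum_l3\E[\tau_l]/n_l$. Choose the $n_l$ so that this is at most $\chi/2$.
Outside this event, the true run coincides with the auxiliary one, and
\eqref{large} gives
\begin{equation}\label{stuck}
\omega_k\ge\lambda_l/5\quad\mbox{whenever }k<\tau_l.
\end{equation}

Let $l(m)$ be the last index with $\lambda_l=2^{-m}$. Chebyshev's inequality,
applied to the $A_m$ geometric variables of mean $2^{rm}$ associated with this
value, shows that $\tau_{l(m)}<\frac12A_m2^{rm}$ with probability at most
$4/m^2$. Almost surely, therefore, $\tau_{l(m)}\ge N_{m+4}$ for large $m$. Given
a large $k$, choose $m$ with $2^{-m-4}<\gamma_k\le2^{-m-3}$. Then $k<N_{m+4}$,
and \eqref{stuck} yields $\omega_k\ge2^{-m}/5\ge\gamma_k$. By Fubini's theorem,
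some fixed choice of the $u_i$ gives this conclusion with probability at least
$1-\chi$.
\end{proof}

Theorems~\ref{universal} and~\ref{lower} together give a characterization. In
these classes, \emph{a positive nonincreasing sequence $\{\gamma_k\}$ can be
forced on every method as an eventual lower bound on $\omega_k$ if and only if
$\sum_k\gamma_k^\beta<\infty$}.

In particular, the rate $\omega_k=o(k^{-1/\beta})$ cannot be replaced by
$\calO(\varphi_k)$ for any prescribed positive $\varphi_k=o(k^{-1/\beta})$. To
see this, choose increasing integers $k_m\ge1$ with
$k_m\varphi_{k_m}^\beta\le4^{-m}$, and set
$\gamma_k^\beta=\sum_{m:\,k_m\ge k}2^{-m}/k_m$. Then
$\sum_k\gamma_k^\beta<\infty$, while $\gamma_{k_m}/\varphi_{k_m}\to\infty$.

\section{Conclusion}

The improvement from $\calO(\cdot)$ to $o(\cdot)$ found in \cite{GST} survives
noise, heavy tails, the absence of function values and ignorance of the problem
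class. In the three classes of Theorem~\ref{lower}, its exact extent is given by
\eqref{test}. For Adagrad under AS.5 and AS.6, the improvement holds for moving
averages and can fail for the iterates.

These results are asymptotic. The accuracy at which they take effect depends on
the problem and on the sample path, so they are consistent with the worst-case
lower bounds of \cite{ACDFSW,Zhang,JMM}. The method of Theorem~\ref{universal} is
designed to establish what is attainable, and we make no claim about its
practical efficiency. Theorem~\ref{lower} uses an infinite-dimensional space, and
does not cover $\nu<1$ or case (d). Finally, Theorem~\ref{abstract} does not
depend on the nature of the calls or of $\omega$. It applies to other oracles and
optimality measures whenever its two conditions can be verified.

\end{document}
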